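# THE EXACT LOSS OF MATRIX-WEIGHTED CALCULUS RULES FOR ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

The Kurzhanski–Vályi formula writes the intersection of $p$ centered ellipsoids as an intersection of Minkowski sums. We show that, in the worst case over all dimensions, the best of these sums overestimates by the exact factor $2/\sqrt3$ for $p=2$, $3/\sqrt5$ for $p=3$, and $(1+\sqrt p)/2$ for every $p\ge4$. For $p\ge7$ we also find the exact factor for the corresponding rule with any Firey sum. As an application we obtain the sharp constant for splitting a Minkowski sum of ellipsoids by linear maps.

## 1. INTRODUCTION

A positive semidefinite $n\times n$ matrix $A$ determines the centered ellipsoid $E(A):=\{A^{1/2}x:|x|\le1\}$, where $|\cdot|$ is the Euclidean norm. Let $p\ge2$ and let $A_1,\dots,A_p$ be positive definite. A formula of Kurzhanski and Vályi [8] gives

$$\bigcap_{i=1}^pE(A_i)=\bigcap_{B_1+\dots+B_p=I}\{B_1E(A_1)+\dots+B_pE(A_p)\},\tag{1.1}$$

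where the weights $B_i$ are $n\times n$ matrices. Seeger [9, Lemma 1.2] proved a similar formula for the parallel sum. He used it to reduce (1.1) to a simpler rule with scalar weights [9, Theorem 2.4]. These identities involve infinitely many outer bounds, and they do not say how accurate a single bound can be.

Both matrix-weighted formulas belong to one family. Let $1\le q\le\infty$ and $1/q+1/q'=1$. For $x=(x_1,\dots,x_p)$ in a sum $H=H_1\oplus\dots\oplus H_p$ of finite-dimensional Euclidean spaces, let $\|x\|_q$ be the $\ell_q$ norm of the *profile* $(|x_1|,\dots,|x_p|)$. Put

$$K_q:=\{z:\|(A_1^{-1/2}z,\dots,A_p^{-1/2}z)\|_q\le1\},\qquad F_q(B):=\Big\{\sum_iB_iA_i^{1/2}x_i:\|x\|_q\le1\Big\}.$$

The set $F_q(B)$ is the Firey $q'$-sum of the ellipsoids $B_iE(A_i)$, and

$$K_q=\bigcap_{B_1+\dots+B_p=I}F_q(B).\tag{1.2}$$

The inclusion $\subset$ is immediate. Conversely, if $\langle\ell,\cdot\rangle\le1$ on $K_q$ and $\ell\ne0$, the Hahn–Banach theorem gives $\ell=\sum\ell_i$ with $\|(A_i^{1/2}\ell_i)_i\|_{q'}\le1$, and one chooses weights with $B_i^T\ell=\ell_i$.

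For $q=\infty$, formula (1.2) is (1.1). For $q=2$ it is Seeger's lemma. For $q=1$ it writes the inverse sum as an intersection of convex hulls. We define the worst-case *loss* of the rule by

$$L_q(p):=\sup_{n}\ \sup_{A_1,\dots,A_p}\ \min\{\lambda: F_q(B)\subset\lambda K_q\text{ for some }B_1+\dots+B_p=I\}.$$

In this note we prove that

$$L_\infty(p)=L_1(p)=\begin{cases}p/\sqrt{2p-1}&\text{if }p=2,3,\\ (1+\sqrt p)/2&\text{if }p\ge4.\end{cases}\tag{1.3}$$

For general $q$ we compare the loss with the elementary quantity

$$M_q(p):=\max_{y\in\mathbb R^p\setminus\{0\}}R_q(y),\qquad R_q(y):=\frac{\|y\|_q\|y\|_{q'}}{\|y\|_2^2}.$$

We show that $L_q(p)\le M_q(p)$ and find all cases of equality. In particular, equality holds for every $q$ if and only if $p\ge7$.

By Lemma 1.1 below, $L_q(p)$ is the supremum of the relative projection constants in an $\ell_q$-sum of $p$ Euclidean spaces. The closest earlier work concerns one-dimensional summands. Sobczyk [10] obtained the upper bound $(1+p^{|1/2-1/q|})/2$ for subspaces of $\ell_q^p$ and showed that its order is right. His upper estimate applies unchanged to our sums, so the inequality $L_\infty(p)\le(1+\sqrt p)/2$ should be credited to him.

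König, Lewis and Lin [4] proved the bound $t+\sqrt{(p-1)t(1-t)}$, with $t=m/p$, for $m$-dimensional subspaces of $\ell_\infty^p$. It is attained precisely when $\mathbb R^m$ has an equiangular tight frame of $p$ vectors; see [3], and [7] for recent work. With one-dimensional summands, the value $(1+\sqrt p)/2$ can therefore occur only when $p$ is a perfect square. Formula (1.3) shows that ellipsoids remove this obstruction for all $p\ge4$, while a different one remains for $p=2,3$.

We first collect four tools. For a subspace $V\subset H$, let $\lambda_q(V)$ be the least norm of a projection of $(H,\|\cdot\|_q)$ onto $V$. We write $J_i$ for the coordinate projection onto $H_i$, and $\|\cdot\|_F$ for the Frobenius norm.

**LEMMA 1.1.** *$L_q(p)$ is the supremum of $\lambda_q(V)$ over all $H=H_1\oplus\dots\oplus H_p$ and all subspaces $V\subset H$.*

PROOF: Let $V=\{(A_i^{-1/2}z)_i:z\in\mathbb R^n\}$. The projections onto $V$ are the block matrices $(A_i^{-1/2}B_jA_j^{1/2})_{i,j}$ with $\sum B_j=I$. The norm of such a matrix is the least $\lambda$ with $F_q(B)\subset\lambda K_q$.

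Now let $V$ be the range of any injective map $(W_1,\dots,W_p):\mathbb R^n\to H$. Enlarging the spaces $H_i$ does not change $\lambda_q(V)$, because blockwise orthogonal projections are contractions. Replace $H_i$ by $H_i\oplus\mathbb R^n$ and $W_i$ by $W_i^\varepsilon=(W_i,\varepsilon I)$. The new range $V_\varepsilon$ is the image of $V$ under an operator tending to the identity, so $\lambda_q(V_\varepsilon)\to\lambda_q(V)$. After the $i$th block is shrunk to the range of $W_i^\varepsilon$, the subspace $V_\varepsilon$ has the previous form up to blockwise isometries, with $A_i=(W_i^TW_i+\varepsilon^2I)^{-1}$. □

The next lemma is the usual trace duality for minimal projections (see Chalmers and Metcalf [2]).

**LEMMA 1.2.** *Let $P$ be the orthogonal projection onto $V$. Then $\lambda_q(V)$ is the maximum of $\mathbb E\langle f,Px\rangle$ over all random pairs $(x,f)$ such that*

$$\|x\|_q\le1,\qquad\|f\|_{q'}\le1,\qquad(I-P)\,\mathbb E[xf^T]\,P=0.\tag{1.4}$$

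PROOF: By the minimax theorem, $\lambda_q(V)=\max\inf_Q\mathbb E\langle f,Qx\rangle$. The maximum is over distributions on the product of the two unit balls, and $Q=P+PZ(I-P)$, with $Z$ arbitrary, runs through the projections onto $V$. The infimum is $\mathbb E\langle f,Px\rangle$ if the last condition in (1.4) holds, and $-\infty$ otherwise. □

Let $T_p$ be the set of numbers $t\in(1/2,1)$ which satisfy one of the following conditions:

(a) $t(1-t)\ge1/p$;

(b) $1/t$ is obtained from $0$ or $1$ by iterating the map $\phi(s):=1+1/(p-1-s)$, defined for $s<p-1$.

Thus $T_2=\emptyset$ and $T_3=\{2/3\}$. For $p\ge4$ the two largest elements of $T_p$ are $(p-1)/p$ and $(p-2)/(p-1)$. We quote part of the main theorem of Kruglyak, Rabanovich and Samoĭlenko [6].

**LEMMA 1.3.** *Let $1/2<t<1$. If $p$ orthogonal projections on a nonzero Hilbert space have sum $t^{-1}I$, then $t\in T_p$.*

Call $t\in(0,1]$ *admissible* if some nonzero $H$ carries an orthogonal projection whose $p$ diagonal blocks all equal $tI$. The following converse is also essentially in [6]. We include a proof of the real, finite-dimensional form that we need.

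**LEMMA 1.4.** *Every element of $T_p$ is a limit of admissible numbers.*

PROOF: Call $s$ *realizable* if $p$ orthogonal projections $\Pi_i$ on a nonzero finite-dimensional Euclidean space have sum $sI$. Then $t$ is admissible if and only if $1/t$ is realizable. In one direction take $\Pi_i=t^{-1}PJ_iP$ on the range of $P$. In the other take $P=(t\Pi_i\Pi_j)_{i,j}$ on the direct sum of the ranges of the $\Pi_i$.

Let $s$ be realizable. Replacing each $\Pi_i$ by $I-\Pi_i$ shows that $p-s$ is realizable. If $s>1$, replacing $P$ by $I-P$ shows that $s/(s-1)$ is realizable. The composition of these operations is $\phi$, which settles case (b).

In case (a) one has $p\ge5$. Let $s\in[2,3]$ be rational, and choose an even $m\ge4$ with $ms\in\mathbb Z$. Index coordinates by $\mathbb Z/m\mathbb Z$, and let $r_j$ be the fractional part of $js$. On the coordinates $j-1,j$, the matrix $D_j=\operatorname{diag}(r_j,2-r_j)$ is the sum of the projections onto the two vectors $(\sqrt{r_j/2},\pm\sqrt{1-r_j/2})$. Grouping even and odd $j$ shows that $\sum D_j$ is a sum of four projections. The matrix $sI-\sum D_j$ is a fifth, since it is diagonal with entries $\lfloor(j+1)s\rfloor-\lfloor js\rfloor-2\in\{0,1\}$. Adding copies of $0$ and $I$, we realize every rational number in $[2,p-2]$.

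Finally, let $s\in(1,2)$ be rational with $g(s):=ps-p-s^2>0$. This says that $t=1/s$ satisfies (a) strictly. Put

$$s':=p-\frac s{s-1}=s+\frac{g(s)}{s-1}.$$

If $s'$ is realizable, so is $s$. If $s'\ge2$, then $s'\in[2,p-2]$ and we are done. Otherwise we repeat the step from $s'$. Since $g$ increases on $(1,2)$, each step advances by at least the initial value $g(s)$, so the process stops. □

## 2. THE RULES FOR THE INTERSECTION AND THE INVERSE SUM

In our examples, averaging over matrices takes the place of equiangularity.

**LEMMA 2.1.** *Let $t$ be admissible. There are a space $H$, an orthogonal projection $P$ on $H$, and random unit vectors $e_i\in H_i$ of mean zero, such that $\sum_i\mathbb E[e_ie_i^T]$ is a multiple of $I$ and*

$$(Pe_i)_i=te_i,\qquad|(Pe_i)_j|^2=\frac{t(1-t)}{p-1}\quad\text{for all }j\ne i.$$

PROOF: Start with an orthogonal projection whose diagonal blocks are $tI$, and let $P^0$ be the blockwise direct sum of its $p!$ relabellings. All blocks now have the same dimension $d$, and $\|P^0_{ji}\|_F$ is the same for all $j\ne i$. Since $\sum_j\|P^0_{ji}\|_F^2=\operatorname{tr}P^0_{ii}=dt$, we get $\|P^0_{ji}\|_F^2=dt(1-t)/(p-1)$.

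Let each $H_i$ be the space of $d\times d$ matrices with the Frobenius norm, and put $(PX)_j=\sum_iP^0_{ji}X_i$. Take $e_i=O/\sqrt d\in H_i$, where $O$ is a uniformly distributed signed permutation matrix. The entries of $O$ are centered and uncorrelated, with equal variances, and $\|P^0_{ji}O\|_F=\|P^0_{ji}\|_F$. □

For $0<t<1$, define the unit vector

$$y_t:=\Big(\sqrt t,\sqrt{\tfrac{1-t}{p-1}},\dots,\sqrt{\tfrac{1-t}{p-1}}\Big)\in\mathbb R^p.$$

**THEOREM 2.1.** (General bounds for the loss). *For $1\le q\le\infty$ one has $L_q(p)\le M_q(p)$, and $L_q(p)\ge R_q(y_t)$ for every $t\in T_p$.*

PROOF: Let $P$ be an orthogonal projection on $H$, let $\|x\|_q\le1$, and suppose that $y=Px\ne0$. Since $\langle x,y\rangle=|y|^2$,

$$\|y\|_q\le M_q(p)\frac{|y|^2}{\|y\|_{q'}}=M_q(p)\frac{\langle x,y\rangle}{\|y\|_{q'}}\le M_q(p).\tag{2.1}$$

Lemma 1.1 gives the upper bound.

For the lower bound we may assume that $t$ is admissible, by Lemma 1.4 and continuity. Apply Lemma 2.1 and put $e=e_\iota$, where $\iota$ is an independent uniform index. The unit vector $v=Pe/\sqrt t$ has profile $y_t$, with the first entry moved to position $\iota$.

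Choose $\xi=(\xi_1,\xi_2,\dots,\xi_2)$ with $\|\xi\|_q=1$ and $\langle\xi,y_t\rangle=\|y_t\|_{q'}$. Put

$$x=\xi_1e+\xi_2\sqrt{\frac{p-1}{t(1-t)}}\,(Pe-te).$$

Then $\|x\|_q=1$ and $\langle x,v\rangle=\|y_t\|_{q'}$. Define $f$ in the same way with $q$ and $q'$ exchanged.

Both $x$ and $f$ are obtained by applying fixed polynomials in $P$ to $e$, and $\mathbb E[ee^T]$ is scalar. Hence $\mathbb E[xf^T]$ commutes with $P$, and (1.4) holds. Moreover $Px$ is a multiple of $v$, so

$$\langle f,Px\rangle=\langle f,v\rangle\langle x,v\rangle=R_q(y_t).$$

Lemmas 1.1 and 1.2 complete the proof. □

**THEOREM 2.2.** (Exact loss for the intersection and the inverse sum). *Formula (1.3) holds for every $p\ge2$.*

PROOF: Let $q\in\{1,\infty\}$.

*The case $p\ge4$.* If $y$ is a Euclidean unit vector with $\|y\|_\infty^2=t$, two applications of the Cauchy–Schwarz inequality give

$$R_q(y)\le t+\sqrt{(p-1)t(1-t)}\le\frac{1+\sqrt p}2.$$

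Equality holds for $y=y_t$ with $t=(1+p^{-1/2})/2$. For this $t$ one has $t(1-t)=(p-1)/(4p)$, which is at least $1/p$ when $p\ge5$. When $p=4$ one has $t=3/4\in T_4$. Theorem 2.1 gives the result.

*The lower bound for $p=2,3$.* Let $(H',I,e_i')$ and $(H'',P'',e_i'')$ be independent models from Lemma 2.1 for the values $1$ and $t=(p-1)/p$. The latter is admissible, as the projection onto the hyperplane $\sum x_i=0$ of $\mathbb R^p$ shows. Put $H_i=H_i'\oplus H_i''$ and $P=I\oplus P''$.

The number $w=(p-1)^2/(2p-1)$ is less than $1$ for $p=2,3$. With $\iota$ uniform as before, set

$$f=(\sqrt{1-w}\,e_\iota',\sqrt w\,e_\iota''),\qquad y=Pf,\qquad x_j=y_j/|y_j|.$$

Then $\|f\|_1=\|x\|_\infty=1$, and

$$|y_\iota|^2=1-w+wt^2=\frac{2p-1}{p^2},\qquad|y_j|^2=\frac w{p^2}\quad(j\ne\iota).$$

Thus $x=(c_1e_\iota',(c_2I+c_3P'')e_\iota'')$ with constant coefficients. The mixed terms in $\mathbb E[xf^T]$ vanish by independence, so this matrix and its transpose commute with $P$. Furthermore,

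$$\langle f,Px\rangle=\|y\|_1=\frac{\sqrt{2p-1}+(p-1)\sqrt w}p=\frac p{\sqrt{2p-1}}.$$

Apply Lemma 1.2 to $(x,f)$ for $q=\infty$, and to $(f,x)$ for $q=1$.

*The upper bound for $p=2,3$.* We use weighted orthogonal projections, a device familiar from the scalar theory [4, 5], but with matrix weights. Fix $V\subset H$ and put $c=(2p-1)/(p-1)$. For a block matrix $Q$ let

$$G_i(Q):=Q_{ii}Q_{ii}^T+c\sum_{j\ne i}Q_{ij}Q_{ij}^T.$$

If $\|x\|_\infty\le1$, then

$$|(Qx)_i|^2\le\|G_i(Q)\|\Big(1+\frac{p-1}c\Big)=\|G_i(Q)\|\,\frac{p^2}{2p-1},$$

where $\|\cdot\|$ is the spectral norm. For $q=\infty$ it therefore suffices to show that $\inf_Q\max_i\|G_i(Q)\|\le1$, the infimum being over projections onto $V$.

For block diagonal $\rho\succeq0$, the function $\sum_i\operatorname{tr}\rho_iG_i(Q)$ is convex in $Q$, and it is linear and nondecreasing in $\rho$. By the minimax theorem, it is enough to find, for each positive definite block diagonal $\sigma$, a projection $Q$ onto $V$ with

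$$\sum_i\operatorname{tr}\sigma_i^2G_i(Q)\le\operatorname{tr}\sigma^2.\tag{2.2}$$

Singular $\rho$ are covered by taking $\sigma^2=\rho+\varepsilon I$.

Let $P$ be the orthogonal projection onto $\sigma^{1/2}V$, and take $Q=\sigma^{-1/2}P\sigma^{1/2}$. Then $\sigma Q=\sigma-N$, where $N=\sigma^{1/2}(I-P)\sigma^{1/2}$ satisfies $0\preceq N\preceq\sigma$. Write $S=\|N\|_F^2$ and $D=\sum_i\|N_{ii}\|_F^2$. From $N\preceq\sigma$ we get $S\le\operatorname{tr}\sigma N$. Positivity of $N$ implies $N\preceq p\operatorname{diag}(N_{11},\dots,N_{pp})$, whence $S\le pD$. The left side of (2.2) is therefore

$$\operatorname{tr}\sigma^2-2\operatorname{tr}\sigma N+D+c(S-D)\le\operatorname{tr}\sigma^2+\frac{S-pD}{p-1}\le\operatorname{tr}\sigma^2.$$

For $q=1$, run the same argument over the transposes of the projections onto $V$. The matrix $\sigma^{-1/2}P\sigma^{1/2}$ is such a transpose when $P$ is the orthogonal projection onto $\sigma^{-1/2}V$. □

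REMARK 2.1. The outer bounds in Seeger's simpler rule [9, Theorem 2.4] are the ellipsoids $\{z:\sum\alpha_i\langle z,A_i^{-1}z\rangle\le1\}$, where $\alpha_i>0$ and $\sum\alpha_i=1$. Their worst-case loss is $\sqrt p$. Equal weights achieve this factor, and intersections approaching the cube in $\mathbb R^p$ require it. Thus that rule and (1.1) describe the same set, but for $p\ge4$ their losses differ by the factor $2\sqrt p/(1+\sqrt p)$.

## 3. THE RULES FOR FIREY SUMS

Clearly $L_2(p)=M_2(p)=1$. For the remaining exponents we first locate the maximum of $R_q$. We use the increasing function

$$\psi_p(t):=(2t-1)\log\frac{(p-1)t}{1-t},\qquad\tfrac12\le t<1.$$

**LEMMA 3.1.** *Let $1<q<\infty$ and $q\ne2$. There is a unique $t=t(p,q)\in(1/2,1)$ such that the nonnegative maximizers of $R_q$ are the positive multiples of the permutations of $y_t$. Moreover $\psi_p(t(p,q))\le2$, and $\psi_p(t(p,q))\to2$ as $q\to2$.*

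PROOF: Since $R_q=R_{q'}$, we may assume $q>2$. Each positive entry $z$ of a nonnegative maximizer $y$ satisfies

$$\frac{z^{q-2}}{\|y\|_q^q}+\frac{z^{q'-2}}{\|y\|_{q'}^{q'}}=\frac2{\|y\|_2^2}.$$

The left side is strictly convex in $\log z$, so the positive entries take at most two values. They take exactly two, because $M_q(p)>1$.

Suppose that $k$ entries take the larger value and $m$ take the smaller. Let $N=m/k$, and let $t$ be the share of $\|y\|_2^2$ carried by the larger entries. Then

$$R_q(y)=\prod_{r\in\{q,q'\}}\big(t^{r/2}+N^{1-r/2}(1-t)^{r/2}\big)^{1/r}.$$

Put $s=\sqrt{(1-t)/(Nt)}<1$ and $w_r=Ns^r/(1+Ns^r)$. For fixed $t$, the logarithm of this product has derivative $(1/2-1/q)(w_{q'}-w_q)>0$ with respect to $\log N$. Increasing $N$ preserves $s<1$. Hence $N=p-1$, which forces $k=1$ and $m=p-1$.

Thus $y$ is proportional to a permutation of $(1,s,\dots,s)$, with $s=e^{-u}$ and $u>0$. Stationarity in $s$ reads $w_2-w_q=w_{q'}-w_2$. Taking reciprocals and using $t=1/(1+Ns^2)$, we obtain

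$$2t-1=\frac1{e^{(2-q')u}-1}-\frac1{e^{(q-2)u}-1}=\int_{2-q'}^{q-2}\frac{u\,dr}{4\sinh^2(ru/2)}.\tag{3.1}$$

The left side increases with $u$, while the right side is positive and decreasing. So the solution is unique, and $t>1/2$.

Since $\psi_p(t)=2u(2t-1)$, equation (3.1) gives

$$\psi_p(t)=2\int_{2-q'}^{q-2}\Big(\frac{ru/2}{\sinh(ru/2)}\Big)^2\frac{dr}{r^2},\qquad\text{where}\quad\int_{2-q'}^{q-2}\frac{dr}{r^2}=1.$$

Hence $\psi_p(t)\le2$. This bounds $u$ independently of $q$, and so the squared factor tends uniformly to $1$ as $q\to2$. □

The next theorem shows that sums of projections are unavoidable: any sequence of examples whose losses approach $M_q(p)$ produces such a sum in the limit.

**THEOREM 3.1.** (Criterion for equality). *Let $p\ge2$, $1<q<\infty$ and $q\ne2$. Then $L_q(p)=M_q(p)$ if and only if $t(p,q)\in T_p$.*

PROOF: Sufficiency follows from Theorem 2.1. For necessity, write $M=M_q(p)$ and $t=t(p,q)$, and assume that $L_q(p)=M$.

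Consider first triples $(x,f,y)$ of vectors in $H$ such that

$$\|x\|_q\le1,\qquad\|f\|_{q'}\le1,\qquad\langle x,y\rangle=|y|^2.\tag{3.2}$$

The computation (2.1) gives $\langle f,y\rangle\le M$. Suppose that equality holds. Then $\|y\|_q=M$, and by Lemma 3.1 the profile of $y$ is a permutation of $ry_t$ for a fixed $r>0$. Let $\iota$ be the index of its largest entry. Equality in Hölder's inequality gives

$$x_j=\Big(\frac{|y_j|}{\|y\|_{q'}}\Big)^{q'-1}\frac{y_j}{|y_j|},\qquad f_j=\Big(\frac{|y_j|}{\|y\|_q}\Big)^{q-1}\frac{y_j}{|y_j|}.$$

The vector $z=(J_\iota-tI)y$ is orthogonal to $y$. It follows that

$$x=y+bz,\qquad f=\gamma y+b'z,\qquad|y|=r,$$

with constants depending only on $p$ and $q$. Here $\gamma=M/r^2>0$, and $b\ne0$ because $q'\ne2$.

For any triple satisfying (3.2), choose $\iota$, and with it $z=(J_\iota-tI)y$, to minimize

$$\delta:=|x-y-bz|+|f-\gamma y-b'z|+\big||y|-r\big|.$$

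In each block the triple spans at most three dimensions. We may therefore regard it as a triple in $(\mathbb R^3)^p$, where (3.2) defines a compact set. Consequently, for each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $H$, such that

$$\delta\le\varepsilon+C_\varepsilon(M-\langle f,y\rangle).\tag{3.3}$$

Now take a sequence of subspaces $V$ with $\lambda_q(V)\to M$; we suppress its index. Choose maximizing random pairs $(x,f)$ in Lemma 1.2, and put $y=Px$. By (3.3), $\mathbb E\delta\to0$. Since $P(x-y)=0$, we get $\mathbb E|Pz|\to0$. We also get

$$\mathbb E|(I-P)x-bz|\to0,\qquad\mathbb E|Pf-\gamma y|\to0.$$

Write $X\approx Y$ if $X-Y$ tends to zero in trace norm. All the vectors involved are uniformly bounded, so (1.4) implies $\mathbb E[zy^T]\approx0$. Set

$$\rho_j=\mathbb E[\mathbf 1_{\{\iota=j\}}yy^T],\qquad\rho=\sum_j\rho_j,\qquad Q_j=PJ_jP.$$

Then $\operatorname{tr}\rho\to r^2$, and the last relation reads $\sum_iJ_i\rho_i\approx t\rho$. Multiplication on the left by $PJ_j$ gives $Q_j\rho_j\approx tQ_j\rho$. On the other hand, $\mathbb E|Pz|\to0$ gives $Q_j\rho_j\approx t\rho_j$. Hence $Q_j\rho\approx\rho_j$. As $\rho_j$ is symmetric, we conclude that

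$$Q_j\rho\approx\rho Q_j,\qquad(Q_j^2-tQ_j)\rho\approx0.\tag{3.4}$$

Regard the $Q_j$ as operators on $V$, where they are positive contractions with sum $I$. Along a subsequence, the limit

$$\omega(h):=\lim\frac{\operatorname{tr}\big(h(Q_1,\dots,Q_p)\rho\big)}{\operatorname{tr}\rho}$$

exists for every real polynomial $h$ in noncommuting self-adjoint variables $X_1,\dots,X_p$. The form $\omega(h^*k)$ is positive semidefinite, and $\omega(1)=1$. Taking the quotient by its kernel and completing, we obtain a nonzero Hilbert space. Left multiplications by the $X_j$ act on it as self-adjoint contractions with sum $I$.

The first relation in (3.4) gives $\omega(hk)=\omega(kh)$. The second then gives

$$\omega\big(h(X_j^2-tX_j)k\big)=\omega\big(kh(X_j^2-tX_j)\big)=0$$

for all $h$ and $k$. Thus the operators $X_j/t$ are orthogonal projections with sum $t^{-1}I$. After complexification, Lemma 1.3 yields $t\in T_p$. □

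**THEOREM 3.2.** (Exact loss for seven or more ellipsoids). *If $p\ge7$, then*

$$L_q(p)=M_q(p)\qquad\text{for all }1\le q\le\infty.$$

*If $2\le p\le6$, then $L_q(p)<M_q(p)$ for all $q\ne2$ sufficiently close to $2$.*

PROOF: Let $p\ge7$. The exponents $1$, $2$ and $\infty$ have already been treated. For the others, note that $\psi_p(0.82)>0.64\log27>2$. Lemma 3.1 gives $1/2<t<0.82$ for $t=t(p,q)$. Hence $t(1-t)>0.1476>1/7$, and $t\in T_p$.

As $q\to2$, the number $t(p,q)$ tends to the solution $t_0$ of $\psi_p(t_0)=2$. For $2\le p\le5$,

$$\psi_p\Big(\frac{p-1}p\Big)=\frac{2(p-2)}p\log(p-1)\le\frac65\log4<2.$$

So $t_0$ lies in $((p-1)/p,1)$, an interval disjoint from $T_p$. For $p=6$,

$$\psi_6(4/5)=\tfrac35\log20<2<\tfrac23\log25=\psi_6(5/6).$$

So $t_0$ lies in $(4/5,5/6)$, an interval disjoint from $T_6$. Theorem 3.1 gives both assertions. □

REMARK 3.1. For $1<q<\infty$ and $q\ne2$, the value $M_q(p)$ is strictly below Sobczyk's bound. Indeed, it is the norm on $\ell_q^p$ of a rank-one orthogonal projection $(I+U)/2$. By strict convexity, equality with his bound would give the orthogonal matrix $U$ the eigenvalue $p^{|1/2-1/q|}>1$. We have not determined $L_q(p)$ for those $1<q<\infty$ with $t(p,q)\notin T_p$. This can happen only when $p\le6$.

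## 4. APPLICATION: LINEAR SPLITTING OF A MINKOWSKI SUM

Each point $z$ of $E(A_1)+\dots+E(A_p)$ is a sum of points $z_i\in E(A_i)$, but in general the $z_i$ cannot be chosen to depend linearly on $z$. Theorem 2.2 gives the exact enlargement of the summands that makes a linear choice possible. Let $\gamma_p$ denote the right side of (1.3).

**PROPOSITION 4.1.** (Linear splitting). *For all positive definite $A_1,\dots,A_p$ there are matrices $C_1,\dots,C_p$ with sum $I$ such that*

$$C_i\big(E(A_1)+\dots+E(A_p)\big)\subset\gamma_pE(A_i)\qquad\text{for all }i=1,\dots,p.$$

*No smaller constant has this property in all dimensions.*

PROOF: For given $C_i$, the least possible constant is the norm of the block matrix $(A_i^{-1/2}C_iA_j^{1/2})_{i,j}$ with respect to $\|\cdot\|_\infty$. This equals the norm of its transpose with respect to $\|\cdot\|_1$. The transpose is the projection in the proof of Lemma 1.1 for the matrices $A_i^{-1}$ and the weights $B_i=C_i^T$. The optimal constant is therefore $L_1(p)$. □

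**PROPOSITION 4.2.** (Linear decomposition of the gauge of a convex hull). *For all positive definite $A_1,\dots,A_p$ there are matrices $C_1,\dots,C_p$ with sum $I$ such that*

$$\sum_i|A_i^{-1/2}C_iz|\le\gamma_p\min_{z_1+\dots+z_p=z}\sum_i|A_i^{-1/2}z_i|\qquad\text{for all }z\in\mathbb R^n.$$

*No smaller constant has this property in all dimensions.*

PROOF: Repeat the previous proof with $\|\cdot\|_1$ and $\|\cdot\|_\infty$ exchanged. The optimal constant is $L_\infty(p)$. □

For $p=2$, the minimum in Proposition 4.2 is the $K$-functional of a finite-dimensional Hilbert couple at a fixed value of its parameter. The usual least-squares decomposition gives the constant $\sqrt2$, whereas the sharp constant is $2/\sqrt3$. The same number was found by Ameur and Cwikel [1] for a different quantity, the $K$-divisibility constant of a particular Hilbert couple.
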